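# A short complexity proof for the long-step method of analytic centers for fractional problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nemirovski's long-step method of analytic centers solves the problem $\min\{t_0 \mid t_0B(x)-A(x)\in H,\ B(x)\in K,\ x\in G\}$ by following a two-parameter surface of centers. We give a short proof of its complexity theorem, with the original bounds for the initial phase, the main phase and the corrector. The assumptions are also the original ones: the last two constraints define a bounded domain with a known interior point, the self-concordant barriers are built from functions with known Legendre transformations, and, for the main phase, $B(x)$ is interior to $K$ at some optimal solution. The growth of the potential, originally obtained by perturbing a dual solution, follows here from one tangent inequality at the exact center. We also relax the initialization rule so that it can always be met.

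*Keywords:* Fractional programming; Method of centers; Self-concordant barriers; Long-step methods

## 1. Introduction

This paper concerns the linear-fractional problem

$$(\mathrm P)\qquad \min\{t_0\mid t_0B(x)-A(x)\in H,\ B(x)\in K,\ x\in G\},$$

with the following data (a *closed convex domain* is a closed convex set with nonempty interior):

- affine maps $B(x)=\beta x+b$ and $A(x)=\alpha x+a$ from $\mathbb R^n$ to $\mathbb R^m$;
- a closed convex domain $H\subset\mathbb R^m$ without lines, and a closed convex cone $K$ with nonempty interior such that $H+K=H$;
- a closed convex domain $G\subset\mathbb R^n$.

Two special cases show its scope.

**Example 1** (*Maximum of ratios*). For $H=K=\mathbb R^m_+$ and positive denominators, (P) minimizes $\max_j A_j(x)/B_j(x)$ over $G$. This includes convex programming and von Neumann's growth model.

**Example 2** (*Generalized eigenvalues*). If $H=K$ is the positive semidefinite cone, (P) minimizes the largest generalized eigenvalue of an affine symmetric pencil.

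The use of analytic centers in interior point methods goes back to Sonnevend [12] and Renegar [11], and Anstreicher [1] gave a polynomial algorithm for a single ratio over a polytope. Boyd and El Ghaoui [2] applied the method of centers to Example 2. Polynomial bounds for short-step methods are due to Ye [13], Freund and Jarre [3] and Nemirovski [5]; see also [4] for a single ratio. Building on the dual bounds of [7, 10], Nemirovski [6] constructed a long-step method for (P) and estimated its complexity [6, Theorem 14]. We know of no other proof of that theorem, and our comparisons are with [6].

We reprove the theorem for the same method, using only textbook properties of self-concordance. Most of the work in [6] lies in two auxiliary theorems, and both become short.

The first says that a unit step passes the method's acceptability test. In [6] it rests on twelve preliminary inequalities. We take the scalar product of the predictor equation with its own solution, and need only two bounds on the bilinear term.

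The second says that the minimum of the barrier grows at each iteration of the main phase. In [6] one builds a curve of dual feasible points at the exact center, repeats the perturbation analysis along it, and restricts the step to control the error. We use no dual points and no perturbation analysis. For any point $y$, either $B(y)$ dominates a fixed fraction of the current $B(x)$, and then lowering $t_0$ raises the barrier at $y$, or $y$ is far from the center, and then the barrier at $y$ is already large. The argument applies directly to steps of any length.

The method and its tests are Nemirovski's. We also keep from [6] the use of recessive directions in Lemma A.1, the Fenchel-gap estimate that ends the proof of Theorem 3, the comparison of $\mu$ at an iterate and at its center, and the potential counting of Section 6.3, all in shortened form.

Section 2 lists the standard facts we need. Sections 3 and 4 describe the update and its acceptability test. Section 5 states the two main propositions, whose proofs are in the Appendix. Section 6 presents the method and proves the complexity theorem.

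## 2. Self-concordant functions and barriers

Let $Q$ be a nonempty open convex set. A convex $C^3$ function $f:Q\to\mathbb R$ is *self-concordant* if it tends to $+\infty$ at every boundary point of $Q$ and

$$|\mathrm D^3f(x)[h,h,h]|\le 2|h|_{f,x}^3,\qquad |h|_{f,x}:=(h^{\mathrm T}f''(x)h)^{1/2}.$$

It is a *$\nu$-barrier* for $\operatorname{cl}Q$, where $\nu\ge1$, if also $|f'(x)^{\mathrm T}h|\le\sqrt\nu\,|h|_{f,x}$. When $Q$ contains no line, $f''(x)$ is positive definite. We then write $|\cdot|^*_{f,x}$ for the dual norm and $\lambda(f,x)=|f'(x)|^*_{f,x}$ for the Newton decrement. Put $\rho(r)=-r-\ln(1-r)$. Every $O(1)$ is an absolute constant.

The following facts can be found in [9, Chapter 2] and [8, Chapter 4]. In them, $f$ is self-concordant on $Q$ and $x\in Q$.

**S.0.** Affine substitution, multiplication by a number at least 1, and addition preserve self-concordance, provided the resulting domain is nonempty. Barrier parameters are respectively preserved, multiplied by that number, and added.

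**S.1.** Let $r=|h|_{f,x}$.

(a) If $r<1$, then $x+h\in Q$ and $f(x+h)\le f(x)+f'(x)^{\mathrm T}h+\rho(r)$. If moreover $Q$ contains no line, then $|f'(x+h)-f'(x)|^*_{f,x}\le r/(1-r)$.

(b) If $x+h\in Q$, then $f(x+h)\ge f(x)+f'(x)^{\mathrm T}h+r-\ln(1+r)$ and $(f'(x+h)-f'(x))^{\mathrm T}h\ge r^2/(1+r)$.

**S.2.** If $Q$ is bounded, $f$ has a unique minimizer $\hat x$. If $\lambda=\lambda(f,x)<1$, then $|\hat x-x|_{f,x}\le\lambda/(1-\lambda)$ and $f(x)-f(\hat x)\le\rho(\lambda)$. For $0<\kappa\le0.2$, the damped Newton iteration $y\mapsto y-(1+\lambda(f,y))^{-1}f''(y)^{-1}f'(y)$, started at any $x\in Q$, stays in $Q$ and reaches $\lambda(f,y)\le\kappa$ within $O(1)(f(x)-f(\hat x)+\ln\ln(1/\kappa))$ steps.

**S.3.** If $f$ is a $\nu$-barrier, $y\in\operatorname{cl}Q$ and $0<q\le1$, then
$$f'(x)^{\mathrm T}(y-x)\le\nu,\qquad f(qx+(1-q)y)\le f(x)+\nu\ln(1/q).$$

**S.4.** If $f$ is a barrier and $h$ is a recessive direction of $\operatorname{cl}Q$, then $|h|_{f,x}\le-f'(x)^{\mathrm T}h$.

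**S.5.** If $Q$ contains no line, the Legendre transformation $f_*(s)=\sup_y(s^{\mathrm T}y-f(y))$ is self-concordant on its open domain. At $s=f'(x)$ one has $f(x)+f_*(s)=s^{\mathrm T}x$, $f_*'(s)=x$ and $f_*''(s)=f''(x)^{-1}$.

We add a variant of the usual outer ellipsoid bound [8, Section 4.2], with the constant that the method needs.

**Lemma 1.** *Let $f$ be a $4\vartheta$-barrier for $\operatorname{cl}Q$ with $\vartheta\ge10$, and let $x\in Q$ and $x+h\in\operatorname{cl}Q$. If $\lambda(f,x)\le0.2$, or if $x-h\in\operatorname{cl}Q$, then $|h|_{f,x}<7\vartheta$.*

**Proof.** Put $r=|h|_{f,x}$, and assume $r>9$. Changing the sign of $h$ if necessary in the second case, we have $f'(x)^{\mathrm T}h/r\ge-0.2$. At $z=x+9h/r$, S.1(b) gives $f'(z)^{\mathrm T}h/r\ge0.9-0.2$. By S.3 at $z$, $0.7(r-9)\le4\vartheta$, so $r<7\vartheta$. ∎

## 3. The surface of centers and the update

### 3.1. Assumptions and notation

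Let $G_K=\operatorname{cl}\{x\mid B(x)\in\operatorname{int}K\}$. As in [6], we assume the following.

**A.** The set $D=G\cap G_K$ is bounded, and a point $x^\#\in\operatorname{int}D$ is given.

**B.** Barriers $\Phi_H$, $F_K$, $F_G$ for $H$, $G_K$, $G$ are given, with parameters $\vartheta_H$, $\vartheta_K$, $\vartheta$, where $\vartheta\ge\max\{\vartheta_H,\vartheta_K,10\}$.

Set $\Omega_H=\vartheta/\vartheta_H\ge1$, $\Omega_K=\vartheta/\vartheta_K\ge1$ and $\gamma=(\Omega_H^{-1}+\Omega_K^{-1})^{-1/2}$. Then

$$\gamma\le\sqrt{\Omega_H},\qquad\gamma\le\sqrt{\Omega_K},\qquad\vartheta/\gamma=\sqrt{\vartheta(\vartheta_H+\vartheta_K)}.\tag{1}$$

We write $w'\succeq w$ for $w'-w\in K$. By S.4, for $w\in\operatorname{int}H$,

$$w'\succeq w\quad\Longrightarrow\quad w'\in\operatorname{int}H\ \text{ and }\ \Phi_H(w')\le\Phi_H(w).\tag{2}$$

### 3.2. The surface

Fix $c\in\mathbb R^n$. For $t=(t_0,t_1)$ put $w(t,x)=t_0B(x)-A(x)$, $\Delta(t,x)=t_1-c^{\mathrm T}x$ and

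$$F_D=\Omega_KF_K+F_G,\qquad \Psi_{t_0}(x)=\Omega_H\Phi_H(w(t,x))+F_D(x),\qquad F_t(x)=\Psi_{t_0}(x)-\vartheta\ln\Delta(t,x).$$

By S.0 these are barriers with parameters $2\vartheta$, $3\vartheta$ and $4\vartheta$ whenever their domains are nonempty. The symbol $\nabla$ always refers to $x$.

A pair $(t,x)$ is *strictly feasible* if $x\in\operatorname{int}D$, $w(t,x)\in\operatorname{int}H$ and $\Delta(t,x)>0$. Let $T$ be the set of $t$ occurring in such pairs. Since $B(x)\in\operatorname{int}K$ on $\operatorname{int}D$, increasing a coordinate of $t$ preserves strict feasibility. For $t\in T$, the function $F_t$ is a barrier for

$$D_t=\{x\in D\mid w(t,x)\in H,\ \Delta(t,x)\ge0\}.$$

Its minimizer is the *center* $\hat x(t)$, and its minimum is the *potential* $f^*(t)$. The pairs $(t,\hat x(t))$ form the surface of centers.

Fix $\kappa\in(0,0.2]$. A strictly feasible pair is *close* if $\lambda(F_t,x)\le\kappa$. At a strictly feasible pair, with $w=w(t,x)$, define

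$$\mu(t,x)=-\Phi_H'(w)^{\mathrm T}B(x)\ \ge\ |B(x)|_{\Phi_H,w}>0,\qquad\delta(t,x)=\frac{\gamma}{20\,\Omega_H\,\mu(t,x)}.\tag{3}$$

The first inequality is S.4. The second holds because $H$, and hence $K$, contains no line, so that $B(x)\ne0$.

### 3.3. The update

Given a close pair $(t,x)$ and an increment $d=(d_0,d_1)$, the *predictor* solves the linearized centering equation

$$\nabla F_t(x)+[\partial_t\nabla F_t(x)]\,d+\nabla^2F_t(x)\,h=0\tag{4}$$

and sets $t^+=t+d$ and $\bar x=x+h$. If $(t^+,\bar x)$ is strictly feasible, the *corrector* applies damped Newton steps to $F_{t^+}$, starting from $\bar x$, until it obtains a close pair $(t^+,x^+)$.

## 4. Dual bounds

### 4.1. Structure of the barriers

The third assumption of [6] makes the cost of the corrector predictable.

**C.** One has $F_K(x)=\Phi_K(\pi_Kx+p_K)$ and $F_G(x)=\Phi_G(\pi_Gx+p_G)$, with equality of domains. Here $\Phi_K$ and $\Phi_G$ are barriers with parameters $\vartheta_K$ and $\vartheta$ for closed convex domains without lines. The Legendre transformations of $\Phi_H$, $\Phi_K$ and $\Phi_G$ are available.

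Thus $F_t(x)=\mathcal F(U(t,x))$, where

$$\mathcal F(u_1;u_H;u_K;u_G)=-\vartheta\ln u_1+\Omega_H\Phi_H(u_H)+\Omega_K\Phi_K(u_K)+\Phi_G(u_G),$$
$$U(t,x)=(\Delta(t,x);\ w(t,x);\ \pi_Kx+p_K;\ \pi_Gx+p_G).$$

The function $\mathcal F$ is a $4\vartheta$-barrier for a domain without lines, and $\mathcal F_*$ is available.

### 4.2. The acceptability test

Fix a close pair $(t,x)$ and an increment $d$. Put $u=U(t,x)$, $s=\mathcal F'(u)$ and $W=\mathcal F''(u)$. Define a vector $e$ and linear maps $M,N,E$ on $\mathbb R^n$ by

$$\begin{aligned}e&=(d_1;\ d_0B(x);\ 0;\ 0),& Mk&=(-c^{\mathrm T}k;\ (t_0\beta-\alpha)k;\ \pi_Kk;\ \pi_Gk),\\ Ek&=(0;\ d_0\beta k;\ 0;\ 0),& Nk&=(0;\ 0;\ \pi_Kk;\ \pi_Gk).\end{aligned}$$

Then $U(t^+,x+k)=u+e+(M+E)k$, $\nabla F_t(x)=M^{\mathrm T}s$ and $\nabla^2F_t(x)=M^{\mathrm T}WM$. Equation (4) becomes

$$M^{\mathrm T}Wv+(M+E)^{\mathrm T}s=0,\qquad v:=e+Mh.\tag{5}$$

The matrix $N^{\mathrm T}WN=\nabla^2F_D(x)$ is positive definite, so we may set

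$$z=-(N^{\mathrm T}WN)^{-1}E^{\mathrm T}Wv,\qquad s^+=s+W(v+Nz),\qquad u^+=U(t^+,\bar x)=u+v+Eh.\tag{6}$$

This $s^+$ is the point of the dual search parabola of [6] corresponding to $d$. Since $W$ is block diagonal, $(M+E)^{\mathrm T}WN=N^{\mathrm T}WN$. Hence (5) and (6) give $(M+E)^{\mathrm T}s^+=0$. In other words, $(s^+)^{\mathrm T}U(t^+,y)$ does not depend on $y$.

Fix $\hat\kappa\ge1$; the choice in [6] is $\hat\kappa\ge7$.

**Acceptability test.** The increment $d$ is *accepted* if $(t^+,\bar x)$ is strictly feasible, $s^+\in\operatorname{Dom}\mathcal F_*$, and

$$V:=\mathcal F(u^+)+\mathcal F_*(s^+)-(s^+)^{\mathrm T}u^+\le\hat\kappa.$$

**Lemma 2.** *If $d$ is accepted, then $F_{t^+}(\bar x)-f^*(t^+)\le\hat\kappa$.*

**Proof.** For every $y\in\operatorname{int}D_{t^+}$, Fenchel's inequality gives
$$F_{t^+}(y)\ge(s^+)^{\mathrm T}U(t^+,y)-\mathcal F_*(s^+)=(s^+)^{\mathrm T}u^+-\mathcal F_*(s^+)=F_{t^+}(\bar x)-V.\qquad∎$$

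## 5. Main propositions

Assumptions A and B are in force in both statements. Only the first uses C.

**Theorem 3** (*Acceptable steps*). *At a close pair $(t,x)$, every increment with $|d_0|\le\delta(t,x)$ and $|d_1|\le\Delta(t,x)/(20\sqrt\vartheta)$ is accepted.*

**Theorem 4** (*Growth of the potential*). *Let $(t,x)$ be close, let $\zeta\ge0$, and suppose that $t'=(t_0-\zeta,t_1)\in T$. Then*

$$f^*(t')-f^*(t)\ge\min\Big\{\frac{\zeta\,\Omega_H\,\mu(t,x)}4,\ \frac{\Omega_K}{11}\Big\}.$$

*In particular, $f^*(t')-f^*(t)\ge\gamma/160$ whenever $\zeta\ge\delta(t,x)/2$.*

## 6. Tracing the surface

### 6.1. Detecting redundancy

**Redundancy test.** A close pair $(t,x)$ passes if $7\vartheta\psi\le\Delta(t,x)$, where $\psi=|c|^*_{F_t,x}$.

**Lemma 5.** *If $(t,x)$ passes, then $c^{\mathrm T}y<t_1$ for all $y\in D$ with $w(t,y)\in H$.*

**Proof.** Otherwise the segment from $x$ to $y$ contains a point $y'\in D_t$ with $c^{\mathrm T}y'=t_1$. Lemma 1 then gives $0<\Delta(t,x)=c^{\mathrm T}(y'-x)<7\vartheta\psi$, a contradiction. ∎

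### 6.2. The method

**Initialization.** Choose $t_0^\#$ such that, with $\Psi=\Psi_{t_0^\#}$,

$$t_0^\#B(x^\#)-A(x^\#)\in\operatorname{int}H,\qquad\nabla^2\Psi(x^\#)\le(14\vartheta)^2\,\nabla^2F_D(x^\#).\tag{7}$$

Set $c=-\nabla\Psi(x^\#)/\vartheta$ and $t_1^\#=c^{\mathrm T}x^\#+1$. Then $x^\#=\hat x(t^\#)$ and $F_{t^\#}(x^\#)=\Psi(x^\#)$. The *initial phase* starts at $(t^\#,x^\#)$.

**Iteration.** At the current close pair $(t,x)$, let $\ell=\max\{\zeta\mid w(t,x)-\zeta B(x)\in H\}$. This is finite because $H$ contains no line. Choose any accepted increment of the form

$$d=\begin{cases}r\Big(-\min\Big\{\delta(t,x),\dfrac{\ell}{40\sqrt\vartheta}\Big\},\ \dfrac{\Delta(t,x)}{20\sqrt\vartheta}\Big),\quad1\le r\le\dfrac{\sqrt\vartheta}2,&\text{in the initial phase},\\[2ex] r\,(-\delta(t,x),\ 0),\quad r\ge1,&\text{in the main phase},\end{cases}$$

and perform the update of Section 3.3. In the initial phase, apply the redundancy test to the new pair. If it passes, the *main phase* starts from that pair.

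**Remark 6.** This is the method of [6, Section 6.2], except that [6] has the factor 2 in place of $(14\vartheta)^2$ in (7). Every run of that method is therefore covered below. The stronger condition cannot always be met. Take $H=K=\mathbb R_+$, $G=[1,3]$, $B(x)=x$, $A=0$ and $x^\#=2$, with the standard logarithmic barriers and the admissible parameters $\vartheta_H=1$, $\vartheta_K=\vartheta=10$. Then $\nabla^2F_D(x^\#)=9/4$, while $\nabla^2\Psi(x^\#)=19/4$ for every $t_0^\#>0$.

### 6.3. Complexity analysis

For the main phase we need the last assumption of [6].

**D.** Problem (P) has an optimal solution $(\tau^*,x^*)$ with $B(x^*)\in\operatorname{int}K$.

The *asymmetry coefficient* $[D:x^\#]$ is the least $\chi>0$ such that $x^\#-(y-x^\#)/\chi\in D$ for all $y\in D$. It is at least 1.

**Theorem 7** (Nemirovski [6, Theorem 14]). *Under A, B and C, condition (7) holds for all large $t_0^\#$, and the stepsize $r=1$ is always accepted. Every run of the method has the following properties.*

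(i) *The initial phase lasts at most $O(1)\sqrt\vartheta\,\ln(\vartheta[D:x^\#])$ iterations.*

(ii) *Assume also D. Let $(t^{\mathrm m},x^{\mathrm m})$ start the main phase, let $\varepsilon\in(0,1)$, and put*
$$\Theta=\min\{\xi\ge0\mid \xi B(x^*)\succeq B(\hat x(t^{\mathrm m}))\}.$$
*The main phase reaches a pair with $t_0\le\tau^*+\varepsilon(t_0^{\mathrm m}-\tau^*)$ within*
$$1280\,\sqrt{\vartheta(\vartheta_H+\vartheta_K)}\ \ln(1+\Theta/\varepsilon)$$
*iterations.*

(iii) *Each corrector takes at most $O(1)(\hat\kappa+\ln\ln(1/\kappa))$ Newton steps.*

**Proof.** Theorem 3 shows that $r=1$ is accepted, and (iii) follows from Lemma 2 and S.2.

To obtain (7), consider the ellipsoid $\{x^\#+k\mid |k|_{F_D,x^\#}\le1/2\}$. It is a compact subset of $\operatorname{int}D$, so $B$ maps it to a compact subset of $\operatorname{int}K$. Fix $w_0\in\operatorname{int}H$. For all large $t_0^\#$ we have $B(y)-(A(y)+w_0)/t_0^\#\in K$ throughout the ellipsoid, which therefore lies in the domain of $\Psi$. Lemma 1 gives $|k|_{\Psi,x^\#}<7\vartheta$ on it, and (7) follows.

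*Proof of* (i). Consider an iteration of the initial phase and put $\theta=r/(40\sqrt\vartheta)\le1/80$. With $w=w(t,x)$,

$$\Delta(t^+,x)=(1+2\theta)\Delta(t,x),\qquad w(t^+,x)\succeq(1-\theta)w+\theta(w-\ell B(x)),$$

and $w-\ell B(x)\in H$. By (2) and S.3, the pair $(t^+,x)$ is strictly feasible and

$$F_t(x)-F_{t^+}(x)\ge\vartheta\ln[(1+2\theta)(1-\theta)]\ge0.96\,\vartheta\theta\ge0.024\sqrt\vartheta.$$

By S.2, $F_{t^+}(x^+)\le F_{t^+}(x)+\rho(0.2)$, and $\rho(0.2)<0.008\sqrt\vartheta$. So the pair $(t,x)$ reached after $j$ iterations of the phase satisfies

$$F_t(x)\le\Psi(x^\#)-0.016\sqrt\vartheta\,j.\tag{8}$$

We now bound $F_t(x)$ from below, assuming that this pair fails the redundancy test. Let $\chi=[D:x^\#]$ and $R=98\vartheta^2\chi$. For $y\in D$, both points $x^\#\pm(y-x^\#)/\chi$ lie in $D$. Lemma 1 for $F_D$, followed by (7), gives

$$|y-x^\#|_{\Psi,x^\#}\le R\qquad(y\in D).\tag{9}$$

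Since $|c|^*_{\Psi,x^\#}\le\sqrt{3\vartheta}/\vartheta\le1$, the form $c^{\mathrm T}y$ varies by at most $2R$ on $D$. It varies by $2\psi$ on the ellipsoid $|y-x|_{F_t,x}\le1$, which lies in $D$. Thus $\psi\le R$, and failure of the test gives $\Delta(t,x)<7\vartheta R$.

By (2), $\Psi(x)\le\Psi_{t_0}(x)$. By (9) and S.1(a), the point $y'=x^\#-(x-x^\#)/R$ lies in the closure of the domain of $\Psi$. As $x^\#=(x+Ry')/(1+R)$, S.3 gives $\Psi(x^\#)\le\Psi(x)+3\vartheta\ln(1+R)$. Therefore

$$F_t(x)\ge\Psi(x^\#)-3\vartheta\ln(1+R)-\vartheta\ln(7\vartheta R).$$

Comparison with (8) yields $j\le O(1)\sqrt\vartheta\ln(\vartheta\chi)$, which proves (i).

*Proof of* (ii). Denote the parameters of the main phase by $t^{(0)}=t^{\mathrm m},t^{(1)},\dots$, and put $L=t_0^{\mathrm m}-\tau^*$. Every iterate is feasible for (P), so $t_0^{(j)}\ge\tau^*$. Take any $j\ge1$ with $t_0^{(j-1)}\ge\tau^*+\varepsilon L$; the value $j=1$ qualifies. It suffices to bound $j$, since the largest such $j$ achieves the required accuracy.

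Let $t'\in T$ be the midpoint of $t^{(j-1)}$ and $t^{(j)}$. Then $t_0'\ge\tau^*+\eta L$, where $\eta=\varepsilon/2$. Applying Theorem 4 to the first $j-1$ steps and to the half-step ending at $t'$, we obtain

$$f^*(t')-f^*(t^{\mathrm m})\ge j\gamma/160.\tag{10}$$

For an upper bound, put $\tilde x=\hat x(t^{\mathrm m})$, $q=\eta/(\eta+\Theta)$ and $y=q\tilde x+(1-q)x^*$. Since $t_0^{\mathrm m}\ge\tau^*$, we have $w(t^{\mathrm m},x^*)\in H$, and Lemma 5 gives $c^{\mathrm T}x^*<t_1^{\mathrm m}$. Hence $u^*=U((\tau^*,t_1^{\mathrm m}),x^*)$ lies in the closure of the domain of $\mathcal F$.

The vector $U(t',y)$ differs from $qU(t^{\mathrm m},\tilde x)+(1-q)u^*$ only in the $H$-block. Since $(1-q)\eta=q\Theta$, the difference there is

$$(1-q)(t_0'-\tau^*)B(x^*)-q(t_0^{\mathrm m}-t_0')B(\tilde x)\ \succeq\ qL\,[\Theta B(x^*)-B(\tilde x)]\ \succeq\ 0.$$

By (2) and S.3,

$$f^*(t')\le\mathcal F(U(t',y))\le f^*(t^{\mathrm m})+4\vartheta\ln(1+2\Theta/\varepsilon)\le f^*(t^{\mathrm m})+8\vartheta\ln(1+\Theta/\varepsilon).$$

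With (10), this gives $j\le1280(\vartheta/\gamma)\ln(1+\Theta/\varepsilon)$. By (1), this is the bound in (ii). ∎

## Appendix

Both proofs use the following form of the fact that $F_K$ controls the relative change of $B$ (compare [6, Lemma A.1]).

**Lemma A.1.** *Let $(t,x)$ be strictly feasible, $k\in\mathbb R^n$ and $\sigma=|k|_{F_K,x}$. Write $w=w(t,x)$ and $\mu=\mu(t,x)$. Then*

$$B(x+k)\succeq(1-\sigma)B(x),\qquad|\Phi_H'(w)^{\mathrm T}\beta k|\le\sigma\mu,\qquad|\beta k|_{\Phi_H,w}\le\sigma\mu.$$

**Proof.** For $\sigma'>\sigma$, S.1(a) gives $x\pm k/\sigma'\in G_K$. Letting $\sigma'\downarrow\sigma$, we get $\sigma B(x)\pm\beta k\in K$, which proves the first claim. By S.4,

$$|\sigma B(x)\pm\beta k|_{\Phi_H,w}\le\sigma\mu\mp\Phi_H'(w)^{\mathrm T}\beta k.$$

Both right-hand sides are nonnegative, which is the second claim. Adding the two inequalities and using the triangle inequality gives the third. ∎

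**Proof of Theorem 3.** Use the notation of Section 4.2, and write $|\cdot|$ and $|\cdot|^*$ for the norms defined by $W$ and $W^{-1}$. The hypothesis on $d_0$ reads $|d_0|\Omega_H\mu\le\gamma/20$. By (1) and (3),

$$|e|^2\le\vartheta d_1^2/\Delta^2+\Omega_Hd_0^2\mu^2\le2/400,$$

so $|e|\le0.1$. For every $k$ we have $\gamma|k|_{F_K,x}\le|Nk|\le|Mk|$, by (1) and the block structure of $W$. Hence Lemma A.1 gives

$$|s^{\mathrm T}Ek|\le|Nk|/20,\qquad|Ek|\le|Nk|/20.\tag{A.1}$$

Take the scalar product of (5) with $h$. Closeness gives $|s^{\mathrm T}Mh|\le0.2|Mh|$, so

$$|Mh|^2=-e^{\mathrm T}WMh-s^{\mathrm T}Mh-s^{\mathrm T}Eh\le(0.1+0.2+0.05)\,|Mh|.$$

Thus $|Mh|\le0.35$ and $|v|\le0.45$. By (6) and (A.1), $|Nz|^2=-(Ez)^{\mathrm T}Wv\le|Nz|\,|v|/20$, so $|Nz|\le|v|/20$. Consequently

$$|u^+-u|=|v+Eh|<\tfrac12,\qquad|s^+-s|^*=|v+Nz|<\tfrac12.$$

By S.5 and S.1(a), the points $u^+$ and $s^+$ lie in the domains of $\mathcal F$ and $\mathcal F_*$. In particular, $(t^+,\bar x)$ is strictly feasible. Adding the upper bounds of S.1(a) for $\mathcal F$ and $\mathcal F_*$, and using $\mathcal F(u)+\mathcal F_*(s)=s^{\mathrm T}u$, we find

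$$V\le2\rho(\tfrac12)-(s^+-s)^{\mathrm T}(u^+-u)\le2\rho(\tfrac12)+\tfrac14<1\le\hat\kappa.\qquad∎$$

**Proof of Theorem 4.** Put $\hat x=\hat x(t)$, $\hat w=w(t,\hat x)$ and $g=-\Omega_H\Phi_H'(\hat w)$. By S.4, the form $g$ is nonnegative on $K$. Take any $y\in\operatorname{int}D_{t'}$, and let $\sigma=|y-\hat x|_{F_K,\hat x}$. We have

$$w(t',y)=\hat w+(t_0\beta-\alpha)(y-\hat x)-\zeta B(y).$$

Bound the four terms of $F_{t'}(y)$ from below by their tangents, at $\hat w$ for $\Phi_H$ and at $\hat x$ for the others. For $F_K$, keep the remainder from S.1(b). The terms linear in $y-\hat x$ add up to $\nabla F_t(\hat x)^{\mathrm T}(y-\hat x)=0$, and we are left with

$$F_{t'}(y)-f^*(t)\ \ge\ \zeta\,g^{\mathrm T}B(y)+\Omega_K\,[\sigma-\ln(1+\sigma)].\tag{A.2}$$

Both summands are nonnegative. If $\sigma\ge1/2$, the second is at least $\Omega_K/11$.

Suppose that $\sigma<1/2$, and write $w=w(t,x)$ and $\mu=\mu(t,x)$. By S.2, $|\hat x-x|_{F_t,x}\le1/4$. As $\Omega_K,\Omega_H\ge1$, both $|\hat x-x|_{F_K,x}$ and $|\hat w-w|_{\Phi_H,w}$ are at most $1/4$. Lemma A.1, used at $\hat x$ and at $x$, gives

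$$B(y)\succeq\tfrac12B(\hat x)\succeq\tfrac38B(x).$$

By S.1(a), $|\Phi_H'(\hat w)-\Phi_H'(w)|^*_{\Phi_H,w}\le1/3$. Together with (3), this gives $g^{\mathrm T}B(x)\ge\frac23\Omega_H\mu$. So the first summand in (A.2) is at least $\zeta\Omega_H\mu/4$.

Minimizing over $y$ proves the first assertion. The second follows from (3) and $\gamma\le\sqrt{\Omega_K}\le\Omega_K$. ∎
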